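# How Many Weights Should Pruning during Training Keep? A Sharp Signal-to-Noise Threshold for TopK Sparse Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a network while it trains can stop it from fitting noise, provided the number $K$ of weights kept per filter is chosen well. For two-layer ReLU convolutional networks on $n$ samples in dimension $d$, with signal strength $\mu$ and noise level $\sigma_p$, Ren et al. (2026) state that TopK pruning generalizes when $\sqrt d\lesssim K\lesssim\sqrt n\,\mu^2/\sigma_p^2$. This requires a sample size linear in $d$. We show that, from a small initialization, the lower limit on $K$ is unnecessary and the right upper limit is $K\log(ed/K)\lesssim n\mu^2/\sigma_p^2$. At any fixed ratio $\mu/\sigma_p$ and any width, $O(K\log(ed/K))$ samples, plus a logarithmic term, give small test loss, and the test error stays small however long training continues. We also prove a converse in a polynomially over-parameterized regime: if $\varrho=n\mu^2/(\sigma_p^2K\log(ed/K))$ is bounded, then the test loss is, up to constants, the training loss raised to a power $\Theta(\varrho)$. The threshold for the test loss is therefore sharp in that regime, including its logarithm.

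## 1. Introduction

Magnitude pruning is commonly interleaved with gradient updates, so that the network is sparse throughout training. The mask then depends on the data and can change at every step. It can select a weak signal that dense training would miss, but it can also select the noise coordinates that happen to correlate best with the labels.

The signal-noise model of Cao et al. (2022) is a natural place to weigh these two effects. For dense binary ReLU networks, Kou et al. (2023) located the transition in test error at $n\mu^4\asymp\sigma_p^4d$.

The closest work to ours is Ren et al. (2026), who introduced TopK pruning during training into a $\mathcal T$-class version of this model. Their main pruning result, Theorem 4.4, states that training loss $\epsilon$ comes with test loss $O(\mathcal T\epsilon)+e^{-n^2}$ when

$$\Theta(d)\,e^{-\mu/(2\sigma_p^2)}+O\big(\sqrt{d\log(1/\delta)}\big)\le K\le\Theta\big(\sqrt n\,\mu^2/(\mathcal T\sigma_p^2)\big).\tag{1}$$

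The supporting argument approximates the first update. The window (1) is nonempty only if $n\mu^4\gtrsim\mathcal T^2\sigma_p^4d$, which is the scale at which dense networks already classify well. This leaves a question open:

*How many samples does TopK training need, and at what value of $K$ does noise memorization take over?*

Our contributions are the following.

- **Logarithmic sample complexity.** We replace the linear dependence on $d$ by $K\log(ed/K)$. The result holds down to $K=2$, and to $K=1$ with three or more classes. It covers every width, allows $\mu\ll\sigma_p$, and needs neither $d\gg n^2$ nor a bound on the training time (Theorem 4.2).
- **A matching converse.** In an over-parameterized regime, we show that the test loss stops tracking the training loss at $K\log(ed/K)\asymp n\mu^2/\sigma_p^2$. We also bound the test error beyond this point (Theorem 4.4).
- **A correction on heavy pruning.** Theorem 4.5 of Ren et al. (2026) predicts failure for small $K$. We show that the prediction does not hold as stated.

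**Notation.** The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except in Theorem 4.4 and Appendix D, where they may depend on $\mathcal T$ and $\varrho_0$. The same applies to $O(\cdot)$, $\lesssim$ and $\asymp$. We write $\|\cdot\|$ for the Euclidean or operator norm.

## 2. Related Work

**Pruning and hard thresholding.** Yang et al. (2025) analyze a fixed random mask in the sparse-signal model. Vural & Erdogdu (2024) show that pruning improves the sample complexity of sparse index models. They select coordinates once from initial gradients, take one first-layer step, and then train the output layer.

The algorithm studied here is a filterwise form of iterative hard thresholding (Blumensath & Davies, 2009; Jain et al., 2014). Guarantees for that method are known for binary generalized linear models (Matsumoto & Mazumdar, 2025), for nonlinear observations including a single ReLU (Chen & Maleki, 2026), and for a convex reformulation of planted ReLU networks (Fridovich-Keil & Pilanci, 2025). We follow the nonconvex cross-entropy dynamics of the network itself.

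**Signal learning and noise memorization.** Cao et al. (2022) and Kou et al. (2023) analyze dense CNNs with nearly orthogonal noise vectors, and Xu & Chen (2025) treat several classes. Karhadkar et al. (2024) avoid near-orthogonality for leaky ReLU networks with the hinge loss.

We borrow several ideas from this literature. Comparing signal and noise coordinates of the first gradient appears in Ren et al. (2026) and Vural & Erdogdu (2024). Our convergence proof combines the homogeneity and comparator argument used by Cao et al. (2022) with the usual restriction to two consecutive supports. Our converse adapts the activation-persistence and balanced-loss strategy of Kou et al. (2023), and its test error bounds are in the spirit of theirs.

## 3. Problem Setup

We use the data and network of Ren et al. (2026).

**Definition 3.1.** Let $\mathcal T\ge2$. A sample $(\mathbf x,y)\sim\mathcal D$ has a uniform label $y\in[\mathcal T]$ and two patches in $\mathbb R^d$, in random order. One patch is $\mu\mathbf e_y$. The other is a vector $\boldsymbol\xi$, independent of $y$, whose first $\mathcal T$ coordinates vanish and whose remaining *noise coordinates* are i.i.d. $\mathcal N(0,\sigma_p^2)$.

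**Network and loss.** With $\sigma(z)=\max\{z,0\}$, the logit of class $j$ is

$$F_j(\mathbf W,\mathbf x)=\frac1m\sum_{r=1}^m\big[\sigma(\langle\mathbf w_{j,r},\mu\mathbf e_y\rangle)+\sigma(\langle\mathbf w_{j,r},\boldsymbol\xi\rangle)\big].$$

The loss is $\ell(F,y)=\log\sum_je^{F_j}-F_y$. Its mean over $n$ independent training samples is $L_S$, and its expectation under $\mathcal D$ is $L_{\mathcal D}$. The test error is $L^{0\text{-}1}_{\mathcal D}=\mathbb P(F_y\le\max_{j\ne y}F_j)$.

**Training with TopK pruning.** The entries of $\mathbf W^{(0)}$ are i.i.d. $\mathcal N(0,\sigma_0^2)$. As in Kou et al. (2023) and Ren et al. (2026), $\sigma'(0)=1$. We prune after every update:

$$\mathbf w_{j,r}^{(t+1)}=\mathrm{TopK}\big(\mathbf w_{j,r}^{(t)}-\eta\nabla_{\mathbf w_{j,r}}L_S(\mathbf W^{(t)})\big).$$

We call the entries of the argument *candidates*. TopK keeps $K$ candidates of largest magnitude, with ties broken arbitrarily, and sets the others to zero. The kept indices form the *mask*. A pruned coordinate may return later.

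## 4. Main Results

Fix $\delta\in(0,1/2)$ and put

$$L=\log\frac{ed}K,\quad \ell_0=\log\frac{m\mathcal T}\delta,\quad\Lambda=KL+\ell_0,\quad R^2=\mu^2+\sigma_p^2\Big(1+\frac\Lambda n\Big),\quad N=\frac{nmd}\delta,\quad\bar\eta=\frac\eta m.$$

The results are expressed through

$$\varrho=\frac{n\mu^2}{\sigma_p^2KL},\qquad\kappa^2=\frac{\mathcal T^2}n\Big(\frac{\sigma_p^2\Lambda}{\mu^2}+\ell_0\Big).$$

Apart from the terms containing $\ell_0$, we have $\kappa^2=\mathcal T^2/\varrho$.

**Condition 4.1.** For a large absolute constant $C_0$:

1. $C_0\mathcal T\ell_0\le n\le d$ and $1\le K\le d-\mathcal T$, with $K\ge2$ if $\mathcal T=2$.
2. $0<\sigma_0\le\bar\eta\min\{\mu,\sigma_p\}N^{-15}$.
3. $0<\eta\le m/(nR^2)$.

Item 2 ensures that the gradient, rather than the initialization, determines the first mask. Ren et al. (2026) do not list it, but their Appendix I neglects $\mathbf W^{(0)}$ when ranking coordinates. In their low-SNR regime, item 3 follows up to a constant from the step size bound used in the proof of their Lemma F.3.

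**Theorem 4.2 (Signal learning).** *Assume Condition 4.1 and $\kappa\le c$. With probability at least $1-\delta$, the following hold for all $\epsilon\in(0,0.1]$, where $\alpha=\log(4\mathcal T/\epsilon)$.*

1. *For all $t\ge2$, every filter of class $j$ keeps coordinate $j$. This weight is positive and increasing in $t$.*
2. *The first time $t_\epsilon\ge2$ with $L_S(\mathbf W^{(t_\epsilon)})\le\epsilon$ satisfies $t_\epsilon\le2+8m\mathcal T\alpha^2/(\eta\mu^2\epsilon)$.*
3. *$L_{\mathcal D}(\mathbf W^{(t_\epsilon)})\le3\epsilon\exp\big(C\kappa\alpha+C\kappa^2\alpha^2\sigma_p^2/\mu^2\big)$.*
4. *For all $t\ge t_\epsilon$, $L_{\mathcal D}^{0\text{-}1}(\mathbf W^{(t)})\le\sqrt2\exp\big(-c\mu^2/(\kappa^2\sigma_p^2)\big)$.*

*If $K=1$, then for all $t\ge2$ the test error is zero and $L_{\mathcal D}(\mathbf W^{(t)})\le2L_S(\mathbf W^{(t)})$.*

In particular, the test loss is $O(\epsilon)$ whenever

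$$n\ge C\mathcal T^2\alpha^2\Big[\Big(\frac{\sigma_p^2}{\mu^2}+\frac{\sigma_p^4}{\mu^4}\Big)\Lambda+\ell_0\Big].\tag{2}$$

Every $K$ in (1) satisfies (2) once $n\gtrsim\mathcal T^2\alpha^4\log^2N$. For fixed $\mathcal T$ and $\mu\gtrsim\sigma_p$, the largest admissible $K$ grows by a factor $\sqrt n$, up to logarithms. The smallest falls from $\sqrt d$ to a constant. With $K=2$, the dependence of the sample size on the dimension falls from $d$ to $\log d$.

Theorem 4.5 of Ren et al. (2026) asserts, for small $K$, an iterate with training loss at most $\epsilon$ and test loss $\Omega(\log\mathcal T)$. Take $\mathcal T=3$, $K=1$, $\mu=\sigma_p=1$ and $d=n^3$ with $n$ large, and choose $\eta,\sigma_0$ polynomially small to meet both papers' conditions. Their hypothesis on $K$ holds. However, the training loss is close to $\log3$ for $t\le1$, and $L_{\mathcal D}\le2L_S$ afterwards. So for small $\epsilon$ no such iterate exists when pruning follows every update.

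We next show that the upper limit on $K$ cannot be raised in general.

**Condition 4.3.** Fix $\mathcal T$ and any constant $\varrho_0$. Let $T\ge2$ be a time horizon and $\iota=\log(nmT/\delta)$. For a large constant $C_1=C_1(\mathcal T,\varrho_0)$,

$$\min\{n,m\}\ge C_1\iota^4,\qquad K\ge n^2\iota,\qquad C_1\iota\le L\le K.$$

**Theorem 4.4 (Noise memorization).** *Assume Conditions 4.1 and 4.3 and $\varrho\le\varrho_0$. Let $\vartheta=\bar\eta\sigma_p^2KL/n$. With probability at least $1-\delta$, for all $2\le t\le T$:*

1. *The training loss satisfies $L_S(\mathbf W^{(t)})\asymp(1+\vartheta t)^{-1}$.*
2. *The test loss satisfies*
$$\log\big(1+(\mathcal T-1)(1+\vartheta t)^{-C\varrho}\big)\le L_{\mathcal D}(\mathbf W^{(t)})\le C(1+\vartheta t)^{-c\varrho}.$$
3. *The test error satisfies*
$$c\exp\Big(-\frac{Cmn\mu^4}{\sigma_p^4KL}\Big)\le L_{\mathcal D}^{0\text{-}1}(\mathbf W^{(t)})\le2\exp\Big(-\frac{cn\mu^4}{\sigma_p^4KL}\Big).$$

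At the largest permitted step size, $\vartheta\asymp1/n$. Training loss $\epsilon$ is then reached by $T=O(n/\epsilon)$, so Condition 4.3 can be met in polynomial dimension.

Under Condition 4.3, the two theorems describe both sides of one transition. Consider a training loss $\epsilon\ge1/T$ reached within the horizon. For large $\varrho$, Theorem 4.2 gives test loss $O(\epsilon^{1-O(\kappa)})$. For bounded $\varrho$, the test loss is $\epsilon^{\Theta(\varrho)}$ up to constants. When $\varrho\log(1/\epsilon)\to0$, it is at least $\log\mathcal T-o(1)$, the loss of uniform guessing.

The upper bound in item 3 has the form of the dense bound of Kou et al. (2023), with $K\log(ed/K)$ in place of $d$. The two exponents in that item differ by a factor $m$, which may be polylogarithmic.

## 5. Overview of Proof Technique

A pruned filter need not lie in the span of its initialization and the data. Moreover, for $K<n$ the masked noise vectors are linearly dependent. The usual coefficient decomposition is therefore unavailable, and we use two other arguments.

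### 5.1. Key Technique 1: A Cone around the Signal Direction

A kept weight can be displaced only by a weight that starts from zero and overtakes it in one step. Once a signal weight exceeds the largest possible single update, it is safe forever. We control the short period before this happens uniformly over sparse activation patterns.

Afterwards, we track the distance $\Delta$ from the weights to the ray of pure-signal networks, together with the progress $\gamma$ along that ray. Convexity of the loss implies that the margin, averaged with the gradient's weights, is at most the unweighted mean margin (Lemma A.2). In the unweighted mean, the noise is independent of the labels and contributes only at order $\sqrt{\Lambda/n}$. This yields $\Delta\lesssim\kappa(\gamma+\sqrt\gamma)$ at all times, without comparing the losses of individual samples.

### 5.2. Key Technique 2: Selection Bias and Mask Stability

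The first mask selects columns of the noise matrix whose projection on one direction $\mathbf z\in\mathbb R^n$ is about $\sqrt{2L}$. Their Gram matrix is close to $K\mathbf I+2KL\,\mathbf z\mathbf z^\top$. Selection thus accelerates memorization by a factor of order $L$, which explains the logarithm in the threshold.

We show that only $O(K\iota/n)$ of these columns are ever replaced. The rank-one term then determines the training logits throughout the horizon.

## 6. Conclusion and Future Work

In this model, TopK training replaces the ambient dimension by $K\log(ed/K)$. A sample of that order suffices at a fixed signal-to-noise ratio, and under Condition 4.3 the test loss changes behavior at $n\mu^2\asymp\sigma_p^2K\log(ed/K)$.

The proofs use pruning at every step, an initialization smaller than one update, and the convention $\sigma'(0)=1$. We do not prove a converse for $K<n^2\iota$ or for $K$ close to $d$. Extending it to those ranges, and finding the true dependence of the test error on the width, remain open.

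## A. Preliminary Lemmas

Besides the Hoeffding, Bernstein and Chernoff bounds, we use four standard facts (Boucheron et al., 2013; Vershynin, 2018).

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
- **(F2)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$.
- **(F3)** The expected supremum of a centered sum of independent processes is at most twice that of the sum with independent random signs $\varepsilon_i$. Also, $\mathbb E\sup_{\mathbf a}\sum_i\varepsilon_i\sigma(a_i)\le\mathbb E\sup_{\mathbf a}\sum_i\varepsilon_ia_i$ over any bounded set of vectors $\mathbf a$.
- **(F4)** Homogeneous halfspaces in $\mathbb R^K$ induce at most $(en/K)^K$ subsets of $n\ge K$ points.

For a noise coordinate $k$, let $\boldsymbol\zeta_k=(\xi_{1,k},\dots,\xi_{n,k})/\sigma_p\in\mathbb R^n$. Let $\Xi_Q$ be the matrix with columns $\boldsymbol\zeta_k$, $k\in Q$. Let $\pi_j$ be the fraction of training samples in class $j$, and put $c_{j,i}=\mathbb 1\{y_i=j\}-1/\mathcal T$. Vectors called $\mathbf v$ are always supported on noise coordinates.

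**Lemma A.1.** *Under Condition 4.1, with probability at least $1-\delta/4$, for all $j$:*

(a) *$|\pi_j-1/\mathcal T|\le C\sqrt{\ell_0/(n\mathcal T)}\le1/(2\mathcal T)$.*

(b) *$\|\Xi_Q\|\le C\sqrt{n+\Lambda}$ whenever $|Q|\le2K$.*

(c) *$|\sum_ic_{j,i}\sigma'(\langle\mathbf v,\boldsymbol\xi_i\rangle)\zeta_{k,i}|\le C\sqrt{n\Lambda}$ for all $k$, whenever $\mathbf v$ is $K$-sparse or is the noise part of an initial filter.*

(d) *$\frac1n\sum_ic_{j,i}\sigma(\langle\mathbf v,\boldsymbol\xi_i\rangle)\le C\sigma_p\sqrt{\Lambda/(n\mathcal T)}\,\|\mathbf v\|$ for all $K$-sparse $\mathbf v$.*

*Proof.* Part (a) is Bernstein's inequality. For (b), apply (F2) to the at most $e^{KL}$ sets of size $K$, and split $Q$ in two.

If $\Lambda\ge n$, part (c) follows from (b) and Cauchy–Schwarz. Otherwise, condition on the noise and the initialization. By (F4) and $n\le d$, there are at most $e^{2KL}+m\mathcal T$ activation patterns. The $c_{j,i}$ are centered, bounded and independent over $i$. Since $\log d\le KL$, Hoeffding's inequality and a union bound over patterns, $j$ and $k$ give the bound $C\|\boldsymbol\zeta_k\|\sqrt\Lambda$. By (b), $\|\boldsymbol\zeta_k\|\le C\sqrt n$.

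For (d), condition on labels satisfying (a), so that $\|\mathbf c_j\|^2\le3n/\mathcal T$. Take the supremum over $K$-sparse unit vectors $\mathbf v$ of
$$\sum_ic_{j,i}\big[\sigma(\langle\mathbf v,\boldsymbol\xi_i\rangle)-\sigma_p/\sqrt{2\pi}\big].$$
By (F3), its mean is at most $2\mathbb E\sup_{\mathbf v}\langle\mathbf v,\sum_i\varepsilon_i|c_{j,i}|\boldsymbol\xi_i\rangle$. This is at most $C\sigma_p\|\mathbf c_j\|\sqrt{KL}$ by (F1) and a union bound over supports. The supremum is $\sigma_p\|\mathbf c_j\|$-Lipschitz in the standardized noise, so (F1) bounds it by $C\sigma_p\sqrt{n\Lambda/\mathcal T}$ for all $j$. The centering contributes at most $\sigma_pn|\pi_j-1/\mathcal T|$, which is of no larger order. □

**Lemma A.2 (Mean margin).** *Let $(F,y)$ have any distribution on $\mathbb R^{\mathcal T}\times[\mathcal T]$ with finite mean. Put $\mathbf g(F,y)=-\nabla_F\ell(F,y)$ and $\bar M=\mathbb E\big[F_y-\frac1{\mathcal T-1}\sum_{j\ne y}F_j\big]$. Then*
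$$\mathbb E\langle\mathbf g(F,y),F\rangle\le\bar M\,\mathbb E\,g_y(F,y),\qquad\mathbb E\,\ell(F,y)\ge\log\big(1+(\mathcal T-1)e^{-\bar M}\big).$$

*Proof.* Let $F'=\bar M\mathbf e_y$. Then $\mathbf g(F',y)$ is a deterministic multiple of $\mathbf e_y-\frac1{\mathcal T-1}\sum_{j\ne y}\mathbf e_j$. Hence $\mathbb E\langle\mathbf g(F',y),F-F'\rangle=0$. Convexity of $\ell$ gives
$$\langle\mathbf g(F,y),F-F'\rangle\le\langle\mathbf g(F',y),F-F'\rangle,\qquad\ell(F,y)\ge\ell(F',y)-\langle\mathbf g(F',y),F-F'\rangle.$$
Take expectations. □

## B. Gradient Calculation and Update Rule

We work on the event of Lemma A.1. Write $g_{j,i}=g_j(F(\mathbf W,\mathbf x_i),y_i)$ and
$$a_i=g_{y_i,i}\in(0,1),\qquad A_j=\frac1n\sum_{y_i=j}a_i,\qquad A=\sum_jA_j.$$
For $j\ne y_i$, the $g_{j,i}$ are negative and sum to $-a_i$. Thus $\sum_j\|\mathbf g_j\|^2\le2nA$, where $\mathbf g_j=(g_{j,i})_i$. Also $A\le L_S$, because the $i$-th loss is $-\log(1-a_i)$.

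With $\mathbf G=-\nabla L_S$,
$$\eta\mathbf G_{j,r}=\frac{\bar\eta}n\sum_ig_{j,i}\big[\sigma'(\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle)\boldsymbol\xi_i+\sigma'(w_{j,r,y_i})\mu\mathbf e_{y_i}\big].\tag{3}$$
Fix the activations and restrict (3) to at most $2K$ coordinates. By Lemma A.1(b),
$$\text{the resulting linear map of }\mathbf g_j\text{ has norm at most }C\bar\eta R/\sqrt n.\tag{4}$$
Let $\|\cdot\|_m=\|\cdot\|_F/\sqrt m$. If $P$ keeps at most $2K$ coordinates of each filter, then (4) gives
$$\|\eta P\mathbf G\|_m^2\le C\bar\eta^2R^2A,\qquad\max_{j,r,k}|\eta G_{j,r,k}|\le C\bar\eta R.\tag{5}$$

Call $u_{j,r}=w_{j,r,j}$ the *own weight* of a filter. Call $w_{j,r,\tau}$, for $\tau\in[\mathcal T]\setminus\{j\}$, its *cross weights*. Let $\mathbf v_{j,r}$ be its noise part, and let $\mathbf V$ collect these parts. Put
$$\gamma_j=\frac\mu m\sum_ru_{j,r},\qquad\gamma=\frac1{\mathcal T}\sum_j\gamma_j,\qquad Y_j(\boldsymbol\xi)=\frac1m\sum_r\sigma(\langle\mathbf v_{j,r},\boldsymbol\xi\rangle).$$
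For a given filter, set $\chi_i=\sigma'(\langle\mathbf v_{j,r}^{(0)},\boldsymbol\xi_i\rangle)$ and $b_i^{(0)}=c_{j,i}\chi_i$.

**Lemma B.1 (First step).** *Outside a further event of probability $\delta/4$:*

(a) *The largest initial weight magnitude satisfies $w_{\max}\le\bar\eta\min\{\mu,\sigma_p\}N^{-14}$, and $|g_{j,i}^{(0)}-c_{j,i}|\le N^{-12}$.*

(b) *Each filter's first noise candidates equal $\frac{\bar\eta\sigma_p}n\big(\phi_k^{(0)}+\langle\mathbf b^{(0)},\boldsymbol\zeta_k\rangle\big)$ with $|\phi_k^{(0)}|\le N^{-9}$. Their magnitudes are ordered as the numbers $|\langle\mathbf b^{(0)},\boldsymbol\zeta_k\rangle|$.*

(c) *For all $t\ge1$, own weights are nonnegative and cross weights are nonpositive. Consequently, for every sample,*
$$F_j(\mathbf W^{(t)},\mathbf x)=\gamma_j^{(t)}\mathbb 1\{y=j\}+Y_j^{(t)}(\boldsymbol\xi).\tag{6}$$

*Proof.* Gaussian tails give $w_{\max}\le\sigma_0N$ and $|\zeta_{k,i}|\le N$ for all $k,i$, with probability at least $1-\delta/8$. The initial training logits then lie in $[0,w_{\max}RN^2]\subseteq[0,N^{-12}]$. This proves (a). By (3), $|\phi_k^{(0)}|\le nN^{-14}+nN^{-11}\le N^{-9}$.

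Now condition on the labels, one initial filter and its pattern $\chi$. Except with probability $2^{-n}$, some $i$ has $\chi_i=1$, and then $|b_i^{(0)}|\ge1/\mathcal T$. The noise vectors remain independent, each conditioned on an event of probability $1/2$. So $\zeta_{k,i}$ and $\zeta_{k,i}\pm\zeta_{k',i}$, for $k\ne k'$, have densities at most 1.

It follows that, for every filter, the numbers $0$ and $|\langle\mathbf b^{(0)},\boldsymbol\zeta_k\rangle|$ are pairwise $N^{-6}$-separated, except with probability
$$m\mathcal T\big(2^{-n}+2\mathcal Td^2N^{-6}\big)\le\delta/8.$$
This proves (b), and shows that all $d-\mathcal T\ge K$ noise candidates exceed $w_{\max}$ in magnitude.

A negative initial own weight receives no gradient, so it is pruned to zero. A nonnegative initial cross weight receives an update of at most $-\bar\eta\mu/(4\mathcal T^2)<-w_{\max}$. The signs in (c) therefore hold at $t=1$. Both (3) and pruning preserve them. □

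We assume this event from now on. By (5) and part (a),
$$\|\mathbf W^{(t)}\|_m\le Ct\bar\eta R\qquad(t\ge1).\tag{7}$$

**Lemma B.2.** *At any $t\ge1$, let $\nu=\sigma_p\|\mathbf V\|_m$ and $\gamma_{\min}=\min_j\gamma_j$. Then*
$$\log\big(1+(\mathcal T-1)e^{-\gamma}\big)\le L_{\mathcal D}\le\sqrt2(\mathcal T-1)e^{-\gamma_{\min}+\nu^2}.$$
*If $\gamma_{\min}>0$, then $L^{0\text{-}1}_{\mathcal D}\le\sqrt2\exp(-\gamma_{\min}^2/(4\nu^2))$, read as zero when $\nu=0$.*

*Proof.* By (6) and the independence of $y$ and $\boldsymbol\xi$, the population mean margin is $\gamma$. Lemma A.2 gives the lower bound.

The upper bounds are immediate if $\nu=0$. Otherwise let $Y=\big(\frac1m\sum_{j,r}\langle\mathbf v_{j,r},\boldsymbol\xi\rangle^2\big)^{1/2}$, so that $0\le Y_j\le Y$. The ratio $Y^2/\nu^2$ is a convex combination of squared standard Gaussians. By Jensen's inequality, $\mathbb Ee^{Y^2/(4\nu^2)}\le\sqrt2$.

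An error requires $Y\ge\gamma_{\min}$, so Markov's inequality bounds the test error. For the loss, use $\ell\le(\mathcal T-1)e^{Y-\gamma_{\min}}$ and $Y\le Y^2/(4\nu^2)+\nu^2$. □

## C. Signal Learning: A Two-Stage Analysis

Throughout this appendix, $\kappa\le c$.

### C.1. First Stage

Let $h=\bar\eta\mu(\mathcal T-1)/\mathcal T^2\ge\bar\eta\mu/(2\mathcal T)$.

**Lemma C.1.** *Every own weight is in the mask at all times $t\ge2$, and $u_{j,r}^{(2)}\ge0.9h$.*

*Proof.* Choose $t_0=1+\lceil C'\mathcal TR/\mu\rceil$, with $C'$ large enough that $0.9h(t_0-1)$ exceeds the entrywise bound in (5).

Softmax is 1-Lipschitz. So Lemma A.1(b), (7) and $\bar\eta R^2\le1/n$ give, for $1\le t\le t_0$,
$$\frac1n\sum_j\|\mathbf g_j^{(t)}-\mathbf c_j\|^2\le\frac1n\sum_{i,j}F_j(\mathbf W^{(t)},\mathbf x_i)^2\le CR^2\|\mathbf W^{(t)}\|_m^2\le C(t_0/n)^2.$$
The final bound also holds at $t=0$ by Lemma B.1(a).

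By (4), replacing $\mathbf g_j$ with $\mathbf c_j$ changes each entry of an update by at most $C\bar\eta Rt_0/n$. This is at most $C\kappa^2h$, since $\kappa^2\ge\mathcal T^2R^2/(2n\mu^2)$. Lemma A.1(a,c) now shows that, for $t\le t_0$:

- a nonnegative own weight receives an update $h(1+O(\kappa))$;
- a nonnegative cross weight receives $-h\big(\frac1{\mathcal T-1}+O(\kappa)\big)$, and a negative one receives nothing;
- a noise weight receives $O(\kappa h)$.

Also $w_{\max}\le\kappa h$. At a step $2\le t\le t_0$, noise candidates therefore have magnitude at most $C\kappa ht$. Cross candidates have magnitude at most $h\big(\frac1{\mathcal T-1}+C\kappa\big)$.

Starting from $u_{j,r}^{(1)}\ge0$, we argue by induction that the own candidate is at least $0.9h(t-1)$ and is kept. If $\mathcal T\ge3$, a candidate of that size is the largest one. If $\mathcal T=2$, only the single cross candidate can match or exceed it, and $K\ge2$.

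After time $t_0$, every candidate from outside the current mask is strictly smaller than the own candidate, by (5). The current mask has only $K-1$ other members. Hence the own weight is never pruned. □

### C.2. Second Stage

Let $\mathbf E$ have ones at the own weights and zeros elsewhere, so $\|\mathbf E\|_m=\sqrt{\mathcal T}$. Fix $t\ge2$ and mark quantities at time $t+1$ by a superscript $+$. By (3), Lemma C.1 and $z\sigma'(z)=\sigma(z)$,
$$\gamma^+-\gamma=\frac{\bar\eta\mu^2A}{\mathcal T},\qquad\langle\mathbf G,\mathbf E\rangle=\mu A,\qquad\langle\mathbf G,\mathbf W\rangle=\frac1n\sum_{i,j}g_{j,i}F_j(\mathbf W,\mathbf x_i).\tag{8}$$

Let $P$ project onto the union of the old and new masks. Both masks contain the support of $\mathbf E$. So for every real $u$, $\mathbf W^+-u\mathbf E$ is a coordinate projection of $\mathbf W-u\mathbf E+\eta P\mathbf G$. By (5),
$$\|\mathbf W^+-u\mathbf E\|_m^2\le\|\mathbf W-u\mathbf E\|_m^2+2\bar\eta\langle\mathbf G,\mathbf W-u\mathbf E\rangle+C\bar\eta A/n.\tag{9}$$

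Define $\Delta=\mu\min_u\|\mathbf W-u\mathbf E\|_m$. The minimum is attained at $u=\gamma/\mu$, and
$$\sum_j(\gamma_j-\gamma)^2\le\Delta^2,\qquad\mu\|\mathbf V\|_m\le\Delta.\tag{10}$$

**Lemma C.2.** *Let $\bar M$ be the mean margin on the training set. For all $t\ge2$,*
$$\bar M-\gamma\le C\kappa\Delta/\mathcal T,\qquad\Delta\le C\kappa(\gamma+\sqrt\gamma).$$

*Proof.* By (6),
$$\bar M-\gamma=\sum_j\Big(\pi_j-\frac1{\mathcal T}\Big)(\gamma_j-\gamma)+\frac{\mathcal T}{\mathcal T-1}\sum_j\frac1n\sum_ic_{j,i}Y_j(\boldsymbol\xi_i).$$
Lemma A.1(a,d), Cauchy–Schwarz and (10) bound these terms by $C\sqrt{\ell_0/n}\,\Delta$ and $C(\sigma_p/\mu)\sqrt{\Lambda/n}\,\Delta$. This proves the first claim.

Lemma A.2 and (8) give $\langle\mathbf G,\mathbf W-(\gamma/\mu)\mathbf E\rangle\le A(\bar M-\gamma)$. Insert this in (9), multiply by $\mu^2$, and use $\mathcal T/n\le\kappa^2$. With $\kappa'$ a large constant multiple of $\kappa$, we obtain
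$$(\Delta^+)^2\le\Delta^2+(\gamma^+-\gamma)(2\kappa'\Delta+\kappa'^2).$$

Let $f(x)=\kappa'(x+\sqrt x)$. Then $f^2$ is convex and $(f^2)'\ge2\kappa'f+\kappa'^2$. Thus $\Delta\le f(\gamma)$ implies $\Delta^+\le f(\gamma^+)$. At $t=2$, (7) and $\gamma\ge0.9\mu h$ give
$$\Delta^2\le C\bar\eta\mu^2/n\le C\mathcal T\gamma/n\le\kappa'^2\gamma,$$
which starts the induction. □

**Lemma C.3.** *We have $t_\epsilon\le2+8\mathcal T\alpha^2/(\bar\eta\mu^2\epsilon)$ and $\gamma^{(t_\epsilon)}\le3\alpha$.*

*Proof.* Let $\mathbf W^*=(\alpha/\mu)\mathbf E$. By (8) and convexity of $\ell$,
$$\langle\mathbf G,\mathbf W-\mathbf W^*\rangle\le\log\big(1+(\mathcal T-1)e^{-\alpha}\big)-L_S\le\epsilon/4-L_S.$$
Since $CA/n\le L_S$, (9) shows that $\|\mathbf W-\mathbf W^*\|_m^2$ decreases by at least $\bar\eta\epsilon/2$ whenever $L_S>\epsilon$. By (7), its value at $t=2$ is at most $4\mathcal T\alpha^2/\mu^2$. This bounds $t_\epsilon$.

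The same distance bound holds at $t_\epsilon$. Projecting onto $\mathbf E$ gives $|\gamma-\alpha|\le2\alpha$. □

### C.3. Population Loss

*Proof of Theorem 4.2.* Item 1 follows from Lemma C.1 and (3). Item 2 is in Lemma C.3.

At time $t_\epsilon$, Lemma A.2 gives $(\mathcal T-1)e^{-\bar M}\le e^\epsilon-1\le2\epsilon$. In particular $\bar M\ge\log5$, and Lemma C.2 forces $\gamma\ge1$. Since $\gamma$ increases, Lemma C.2 and (10) give, for all $t\ge t_\epsilon$,
$$\gamma_{\min}\ge(1-C\kappa)\gamma,\qquad\bar M\le(1+C\kappa)\gamma,\qquad\nu\le C\kappa\gamma\sigma_p/\mu.$$
Lemma B.2 now yields item 4.

At $t_\epsilon$ we also have $\gamma\le3\alpha$. Therefore $\gamma_{\min}\ge\bar M-C\kappa\alpha$ and $\nu\le C\kappa\alpha\sigma_p/\mu$, and Lemma B.2 yields item 3.

If $K=1$, only the own weights remain for $t\ge2$. Every point is classified correctly, and its loss depends only on its class. Since $\pi_j\ge1/(2\mathcal T)$, we get $L_{\mathcal D}\le2L_S$. □

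## D. Noise Memorization

Assume the hypotheses of Theorem 4.4. Implicit constants do not depend on $C_1$, which is chosen last. Put
$$\omega=\frac1{\sqrt{C_1}\,\iota},\qquad q=\lceil K/n\rceil.$$
Then $1/L$, $1/\sqrt{L\iota}$ and $\iota/\sqrt{\min\{n,m\}}$ are all at most $\omega$. Also $q\ge\max\{n\iota,\sqrt K\}$, $\vartheta\le1/n$ and $\bar\eta\mu^2=\varrho\vartheta$.

Let $Z\sim\mathcal N(0,1)$, and define $\lambda_*$ by $(d-\mathcal T)\mathbb P(|Z|\ge\lambda_*)=2K$. Gaussian tail estimates give $\lambda_*^2/(2L)\to1$ as $L\to\infty$. This ratio is therefore as close to 1 as needed when $C_1$ is large.

### D.1. The First Mask

For each filter, suppressing $(j,r)$, define
$$\mathbf z=\mathbf b^{(0)}/\|\mathbf b^{(0)}\|,\qquad\lambda_k=\langle\mathbf z,\boldsymbol\zeta_k\rangle,\qquad\boldsymbol\zeta_k^\perp=\boldsymbol\zeta_k-\lambda_k\mathbf z.$$
Let $I$ be the set of $K$ noise coordinates with the largest $|\lambda_k|$.

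**Lemma D.1.** *Outside a further event of probability $\delta/4$:*

(a) *Each filter has $\chi_i=1$ on $(1+O(\omega))n/(2\mathcal T)$ samples of each class. For $i\ne i'$, a fraction $1/4+O(\omega)$ of the filters of each class have $\chi_i=\chi_{i'}=1$.*

(b) *$\|\Xi_Q\|\le1.01\lambda_*\sqrt q$ if $|Q|\le q$. Hence $\|\Xi_Q\|^2\le CL\max\{|Q|,q\}$ for all $Q$.*

(c) *For each filter, $\min_{k\in I}|\lambda_k|\ge\lambda_*$. Any $q$ of the columns $\boldsymbol\zeta_k^\perp$, $k\in I$, form a matrix of norm at most $\theta\sqrt q$, where $\theta=C\sqrt\iota$.*

(d) *For each filter and all $\mathbf B\in\mathbb R^n$,*
$$\big\|\Xi_I\Xi_I^\top\mathbf B-K\lambda_*^2\langle\mathbf z,\mathbf B\rangle\mathbf z\big\|_\infty\le C\omega KL\|\mathbf B\|_\infty.$$

*Proof.* Given the labels and a filter, the $\chi_i$ are independent fair bits. Given the data, the filters are independent. In that case $\chi_i=\chi_{i'}=1$ has probability $\frac14+\frac1{2\pi}\arcsin x$, where $x$ is the cosine between $\boldsymbol\xi_i$ and $\boldsymbol\xi_{i'}$. By (F2), all these cosines are $O(\sqrt{\iota/d})$. Hoeffding's inequality proves (a).

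Together with Lemma A.1(a), this gives
$$\|\mathbf b^{(0)}\|^2=(1+O(\omega))\frac{n(\mathcal T-1)}{2\mathcal T^2}=(1+O(\omega))\frac{\|\mathbf c_j\|^2}2.\tag{11}$$
Consequently the nonzero $|z_i|$ are $\asymp n^{-1/2}$, and
$$z_i=(1+O(\omega))\chi_i\sqrt{2(\mathcal T-1)/n}\ \text{ if }y_i=j,\qquad\sum_{y_i=j}z_i^2\ge\tfrac12-O(\omega).\tag{12}$$

For (b), (F2) and a union bound give
$$\|\Xi_Q\|\le\sqrt n+\sqrt q+\sqrt{2q(L+\log n)+C\iota}\le\sqrt q\big(\sqrt{2L}+C\sqrt\iota\big).$$
Use $L\ge C_1\iota$, and split larger sets into blocks of size $q$.

For (c) and (d), condition on the labels. There are at most $\mathcal T2^n$ possible vectors $\mathbf z$. It suffices to treat a fixed $\mathbf z$ with failure probability $Ce^{-2n}$. For fixed $\mathbf z$, the $\lambda_k$ are i.i.d. standard Gaussians, independent of all the $\boldsymbol\zeta_k^\perp$.

By Chernoff's bound, at least $K$ of the $|\lambda_k|$ exceed $\lambda_*$, except with probability $e^{-K/4}$. The function $e^{x^2/2}\mathbb P(|Z|\ge x)$ is decreasing on $x\ge0$, so
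$$\mathbb Ee^{(Z^2-\lambda_*^2)_+/4}\le1+2K/(d-\mathcal T).$$
Hence $\sum_k(\lambda_k^2-\lambda_*^2)_+\le12K$, except with probability $e^{-K}$. On these events, $\sum_{k\in I}\lambda_k^2=K\lambda_*^2+O(K)$.

Now condition on all the $\lambda_k$. The set $I$ has at most $(en)^q$ subsets of size $q$, so (F2) completes (c). Facts (F1) and (F2) also give
$$\Big\|\sum_{k\in I}\lambda_k\boldsymbol\zeta_k^\perp\Big\|\le C\sqrt{KLn},\qquad\Big\|\sum_{k\in I}\boldsymbol\zeta_k^\perp\boldsymbol\zeta_k^{\perp\top}-K(\mathbf I-\mathbf z\mathbf z^\top)\Big\|\le C\sqrt{Kn}.$$
Thus $\Xi_I\Xi_I^\top$ equals $(K\lambda_*^2+O(K))\mathbf z\mathbf z^\top+K\mathbf I$, up to operator norm $C\sqrt{KLn}$. For the realized $\mathbf z$ we have $\|\mathbf z\|_\infty\le C/\sqrt n$. The error in (d) is therefore at most
$$C\big(K+n\sqrt{KL}\big)\|\mathbf B\|_\infty\le C\omega KL\|\mathbf B\|_\infty.\qquad\square$$

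### D.2. Training Dynamics

Define
$$\vartheta_*=\frac{\vartheta\lambda_*^2}L,\qquad M_j^{(t)}=\Big(\frac{\mathcal T-1}2\vartheta_*+\varrho\vartheta\Big)\sum_{s=1}^{t-1}A_j^{(s)},\qquad\psi_s=\frac1{1+\vartheta s},\qquad\Psi_t=\sum_{s=0}^{t-1}\psi_s.$$
Note that $\psi_s/\Psi_{s+1}\le1/(s+1)$. For $t\le T$, we also have $\vartheta\Psi_t\asymp\log(1+\vartheta t)\le\iota$.

**Proposition D.2.** *For $1\le t\le T$:*

(i) *$|F_j(\mathbf W^{(t)},\mathbf x_i)-M_j^{(t)}\mathbb 1\{y_i=j\}|\le10^{-3}$ for all $i,j$.*

(ii) *For every filter, $z_i\langle\mathbf v^{(t)},\boldsymbol\xi_i\rangle>0$ whenever $z_i\ne0$.*

We prove this by induction. Fix $t\le T$ and assume both statements at times $1,\dots,t-1$. We first derive some consequences.

By (i), $a_i^{(s)}\asymp\exp(-M_{y_i}^{(s)})$ for $1\le s<t$. Hence $\exp(M_j^{(s+1)})-\exp(M_j^{(s)})\asymp\vartheta$. Since $M_j^{(1)}=0$,
$$a_i^{(s)}\asymp\psi_s\qquad(0\le s<t),\tag{13}$$
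with constants independent of $t$. The case $s=0$ comes from Lemma B.1(a).

For one filter and $s\ge1$, write
$$\mathbf v^{(s)}=\frac{\bar\eta\sigma_p}n\boldsymbol\phi^{(s)},\qquad b_i^{(s)}=g_{j,i}^{(s)}\sigma'(\langle\mathbf v^{(s)},\boldsymbol\xi_i\rangle).$$
We measure all candidates in units of $\bar\eta\sigma_p/n$. For every $s\ge0$, the noise candidates at step $s+1$ are then $\phi_k^{(s)}+\langle\mathbf b^{(s)},\boldsymbol\zeta_k\rangle$.

Let $\mathbf B^{(s)}=\sum_{s'<s}\mathbf b^{(s')}$ and $\beta^{(s)}=\langle\mathbf z,\mathbf B^{(s)}\rangle$. By (ii) and (13), for $1\le s\le t$,
$$\beta^{(s)}=\|\mathbf b^{(0)}\|+\sum_{s'=1}^{s-1}\sum_{y_i=j}z_ia_i^{(s')}\asymp\sqrt n\,\Psi_s,\qquad\|\mathbf b^{(s-1)}\|_\infty\le C\psi_{s-1}.\tag{14}$$

Every noise candidate at step $s\le t$ is bounded in magnitude by
$$H_k^{(s)}=N^{-9}+\sum_{s'<s}|\langle\mathbf b^{(s')},\boldsymbol\zeta_k\rangle|.$$
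Lemma D.1(b) and the triangle inequality give, for every $Q$,
$$\|(H_k^{(s)})_{k\in Q}\|\le C\sqrt{nL\max\{|Q|,q\}}\,\Psi_s.\tag{15}$$

**Lemma D.3 (Mask stability).** *Under the induction hypothesis, at most $Cq\iota$ members of $I$ are absent from the mask at some time in $\{1,\dots,t\}$.*

*Proof.* By Lemma B.1(b), the first step loses at most $\mathcal T$ members of $I$.

*Most selected weights stay large.* For $k\in I$, put
$$e_k^{(s)}=\big(|\langle\mathbf b^{(s)},\boldsymbol\zeta_k^\perp\rangle|-\theta\|\mathbf b^{(s)}\|\big)_+.$$
By Lemma D.1(c), fewer than $q$ of these numbers are positive at each $s$, and their sum is at most $q\theta\|\mathbf b^{(s)}\|$. Call $k$ *regular* if
$$\sum_{s<t}\frac{e_k^{(s)}}{\sqrt n\,\Psi_{s+1}}\le\theta.$$
Summing over $k$ shows that at most $Cq\sum_{s<t}1/(s+1)\le Cq\iota$ members of $I$ are not regular.

Suppose a regular $k$ has been kept through time $s<t$. Its next candidate is
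$$\phi_k^{(0)}+\lambda_k\beta^{(s+1)}+\langle\mathbf B^{(s+1)},\boldsymbol\zeta_k^\perp\rangle.$$
By regularity and (14), the last term is $O(\theta\beta^{(s+1)})$. Since $\theta/\lambda_*=O(C_1^{-1/2})$, the candidate has magnitude at least $0.99\lambda_*\beta^{(s+1)}$.

For $s\ge1$, the masks at times $s$ and $s+1$ have equal size. Each first loss of a regular coordinate can thus be matched to a distinct entering coordinate whose candidate has magnitude at least $0.99\lambda_*\beta^{(s+1)}$. We count these entries.

*Entering noise coordinates.* All logits are nonnegative, so (i) gives $|g_{j,i}^{(s)}|\le e^{0.001}|c_{j,i}|$. It also gives $a_i^{(1)}\ge e^{-0.001}(1-1/\mathcal T)$. By (11), (12) and (14), for $1\le s<t$,
$$\|\mathbf b^{(s)}\|\le1.43\|\mathbf b^{(0)}\|,\qquad\beta^{(s+1)}\ge\beta^{(2)}\ge1.49\|\mathbf b^{(0)}\|.$$

An entering noise coordinate has candidate $\langle\mathbf b^{(s)},\boldsymbol\zeta_k\rangle$. If $q'\le q$ of them reach the required size, Lemma D.1(b) gives
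$$q'\le q\Big(\frac{1.01\|\mathbf b^{(s)}\|}{0.99\beta^{(s+1)}}\Big)^2<q.$$
So fewer than $q$ reach that size, and the displayed bound applies to their full number. By (14), it is at most $Cq/(s+1)^2$. The total over all steps is $O(q)$.

*Entering signal coordinates.* By (13), their candidates have magnitude at most $C(n\mu/\sigma_p)\psi_s\le C\sqrt{nKL}\,\psi_s$. The required size is at least $c\sqrt{nL}\,\Psi_{s+1}$, so such an entry needs $s+1\le C\sqrt K$. There are at most $\mathcal T$ per step, giving $O(\sqrt K)=O(q)$ in total. □

*Proof of Proposition D.2.* Compare $\boldsymbol\phi^{(t)}$ with the vector whose entries are
$$\mathbb 1\{k\in I\}\big(\phi_k^{(0)}+\langle\mathbf B^{(t)},\boldsymbol\zeta_k\rangle\big).$$
They differ only on members of $I$ that have been lost and on members of the current mask outside $I$. By Lemma D.3, these coordinates form a set $J$ of size at most $Cq\iota$.

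Both vectors are bounded entrywise by $H_k^{(t)}$. By (15) and Lemma D.1(b), their difference changes $\sum_k\phi_k^{(t)}\zeta_{k,i}$ by at most
$$C\sqrt{Lq\iota}\cdot\sqrt{nLq\iota}\,\Psi_t\le C\omega KL\Psi_t.$$
The terms $\phi_k^{(0)}$ contribute at most $dN^{-8}$. Lemma D.1(d) therefore yields
$$\langle\mathbf v^{(t)},\boldsymbol\xi_i\rangle=\vartheta_*\beta^{(t)}z_i+O(\omega\vartheta\Psi_t).\tag{16}$$
When $z_i\ne0$, the main term has magnitude $\asymp\vartheta\Psi_t$. This proves (ii) at time $t$.

The main term is nonnegative for $y_i=j$ and nonpositive otherwise. For distinct $i,i'$ in class $j$, Lemma D.1(a) and (12) show that the average of $z_iz_{i'}$ over that class's filters is $(1+O(\omega))(\mathcal T-1)/(2n)$. For $i=i'$ it is $O(1/n)$. Also $\|\mathbf b^{(0)}\|\,|z_i|\le1$. Apply the ReLU to (16), substitute (14), and average over $r$:
$$Y_j^{(t)}(\boldsymbol\xi_i)=\mathbb 1\{y_i=j\}\frac{\mathcal T-1}2\vartheta_*\sum_{s=1}^{t-1}A_j^{(s)}+O(\omega\iota+1/n).\tag{17}$$

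It remains to estimate the signal. Regardless of pruning, (3) and (13) give
$$0\le\gamma_j^{(t)}\le C\varrho\vartheta\Psi_t.\tag{18}$$

Suppose first that $\varrho K\ge\sqrt n$. At a step $2\le s\le t$, (15) shows that fewer than $q$ noise candidates exceed $C\sqrt{nL}\,\Psi_s$ in magnitude. If the own weight was kept at steps $2,\dots,s-1$, its candidate is at least
$$\frac{n\mu}{\sigma_p}\sum_{s'=1}^{s-1}A_j^{(s')}\ge c\sqrt{\varrho K}\sqrt{nL}\,\Psi_s.$$
This exceeds the preceding level, and $q+\mathcal T\le K$, so the own weight is kept again. Consequently
$$\gamma_j^{(t)}=\gamma_j^{(1)}+\varrho\vartheta\sum_{s=1}^{t-1}A_j^{(s)},\qquad0\le\gamma_j^{(1)}\le C/n.\tag{19}$$

If instead $\varrho K<\sqrt n$, then $\varrho\le1/n\le\omega$. Both $\gamma_j^{(t)}$ and $\varrho\vartheta\sum_{s=1}^{t-1}A_j^{(s)}$ are then $O(\omega\iota)$.

In either case, (6) and (17) give (i) with error $O(\omega\iota+1/n)=O(C_1^{-1/2})$. This is at most $10^{-3}$ for large $C_1$, which closes the induction. □

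### D.3. Population Loss

*Proof of Theorem 4.4.* Fix $2\le t\le T$ and write $\mathcal M=\log(1+\vartheta t)$. Proposition D.2 extends (13) to time $t$ and keeps each $a_i^{(t)}$ bounded away from 1. Hence $L_S\asymp\psi_t$, which is item 1.

By (15), applied to each mask,
$$\nu^2\le Cn\mathcal M^2/(KL)\le C.$$
By (18), $\gamma_{\max}:=\max_j\gamma_j\le C\varrho\mathcal M$. Lemma B.2 gives the lower bound in item 2.

If $\varrho K\ge\sqrt n$, then (19) gives $\gamma_{\min}\ge c\varrho\mathcal M$. Both upper bounds follow from Lemma B.2, since
$$\varrho^2KL/n=n\mu^4/(\sigma_p^4KL).$$
If $\varrho K<\sqrt n$, then $\varrho\mathcal M\le1$ and $\varrho^2KL/n<L/K\le1$. The loss bound follows from $\gamma_{\min}\ge0$, and the error bound is trivial.

For the lower bound on the error, let $\bar{\mathbf v}=\frac1m\sum_r(\mathbf v_{1,r}-\mathbf v_{2,r})$. By (16) and Lemma D.1(a), $\langle\bar{\mathbf v},\boldsymbol\xi_i\rangle\ge c\mathcal M$ for every training sample of class 1. The vector $\bar{\mathbf v}$ is $2mK$-sparse, so Lemma D.1(b) gives
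$$\sigma_p\|\bar{\mathbf v}\|\ge c\mathcal M\sqrt{n/(mKL)}.$$

Set $D=Y_1-Y_2$. If $|D(\boldsymbol\xi)|\ge\gamma_{\max}$, then by (6) this noise vector causes an error for label 1 or label 2. Moreover, $D(\boldsymbol\xi)-D(-\boldsymbol\xi)=\langle\bar{\mathbf v},\boldsymbol\xi\rangle$. By symmetry of $\boldsymbol\xi$ and the bound $\mathbb P(|Z|\ge x)\ge ce^{-x^2}$,
$$L_{\mathcal D}^{0\text{-}1}\ge\frac1{2\mathcal T}\,\mathbb P\big(|\langle\bar{\mathbf v},\boldsymbol\xi\rangle|\ge2\gamma_{\max}\big)\ge c\exp\big(-Cm\varrho^2KL/n\big).$$
This completes item 3. □
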